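\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\law}{law}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathcal{I}}

\begin{document}

\title{Reconfigurable Terminal Ingredients for Distributed MPC of Linear Networks: A Dimension-Free Converse Theorem under Quadratic Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed Model Predictive Control (MPC) with reconfigurable terminal ingredients, the subsystems agree online on the parameters of their terminal costs and sets. This paper asks which parameters are needed, and how many. We consider a linear network with a terminal cost that has quadratic bounds with ratio $\kappa$ and decays at rate $\lambda<1$ near the target. The local ingredients are selected from finite libraries, through $d_i$ parameters of a convex problem, or from families of sets of finite metric entropy. We prove that the rate $\lambda+\varepsilon$ is then achieved by quadratic ingredients with fixed ellipsoid shapes and fixed local gains, in which subsystem $i$ moves its center within a subspace. The dimension of this subspace is at most a multiple of the logarithm of the library size, of $d_i+1$, or of the entropy plus one, respectively. The factor is large, but it depends only on $\kappa$ and $\varepsilon$, and not on the number or dimensions of the subsystems. The new ingredients come from one semidefinite program, whose infeasibility therefore gives lower bounds for all three classes. The centers are coupled by a quadratic cost, which can be localized on networks with subexponential growth and bounded couplings.
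\end{abstract}

\section{Introduction}

The terminal ingredients of a distributed Model Predictive Control (MPC) scheme have to certify a property of the whole network while being assembled from local pieces. The maximal invariant sets used for tracking in \cite{limon,ferramosca} have no such decomposition in general. Sums of local costs with local level sets do \cite{jokic,conte}, but they are conservative and need not exist. One remedy is to make parameters of the local ingredients decision variables \cite{trodden,darivianakis}. Aboudonia et al.\ \cite{aboudonia} optimize sizes, centers, gains and feedforward terms online. To obtain a tractable problem, they work with quadratic costs, ellipsoids and affine controllers. Other remedies use localized closed-loop responses \cite{alonso} or finite-step Lyapunov functions \cite{noroozi}. The approach of \cite{aboudonia} raises two questions. Could richer ingredients succeed with far fewer shared variables? And how much reconfiguration does a given network require? The closest results that we know of concern quadratic certificates of prescribed structure. They address existence and computation \cite{boyd,zheng,furieri}, the relation to dissipativity \cite{nakic}, and the margin lost when cross-node information is discarded \cite{peng}. We are not aware of a result that limits what nonquadratic ingredients can achieve when they are reconfigured online.

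In this work, we answer both questions, up to a factor independent of all dimensions, for linear networks and terminal costs with quadratic bounds and exponential decay near the target. Theorem \ref{th:main} covers finite libraries of arbitrary local costs, arbitrary convex parametrizations, and families of possibly nonconvex sets of finite metric entropy. It shows that each can be replaced by ellipsoids of fixed shape with moving centers, at the price of $\varepsilon$ in the decay rate and a factor $O(\varepsilon^{-2})$ in the condition number $\kappa$. For every subsystem separately, the number of center coordinates is $O(\kappa^2\varepsilon^{-6})$ times the complexity of its original family. The replacement is computed by a semidefinite program (SDP) that does not involve the original ingredients. If these were reconfigured by translations only, Theorem \ref{th:exact} shows that no additional coordinate is needed. The comparison concerns decay rate, conditioning and shared variables, and not the size of the feasible region.

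The proof reads a dual solution of the SDP as the covariance of a Gaussian costate. Passing from general norms to quadratic ones by averaging and duality is a classical idea in Banach space theory (see, e.g., \cite{johnson}), and a related dimension reduction for norms of Gaussian vectors appears in \cite{de}. The effect of reconfiguration is bounded by the transportation method of Marton and Talagrand \cite{marton,talagrand}. Convex parameters are converted into information by a variant of the Milman--Pajor inequality \cite{milman}, proved by an entropy argument in the spirit of \cite{huang}.

Section 2 defines the ingredients under consideration, and Section 3 presents the SDP and the resulting MPC scheme. The converse theorems are established in Section 4. Section 5 works out an example, and Section 6 concludes.

\section{PROBLEM FORMULATION}

We consider $M$ subsystems with states $x_i\in\R^{n_i}$ and dynamics
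\begin{equation}\label{eq:dyn}
x_i^+=\sum_{j\in\mathcal N_i}A_{ij}x_j+B_iu_i ,
\end{equation}
where the neighbor relation is symmetric and $i\in\mathcal N_i$. The global dynamics is $x^+=Ax+Bu$ with $x\in\R^n$, and the target equilibrium is placed at the origin. The norm $\|\cdot\|$ is Euclidean, in local coordinates that may be chosen freely, and $\|p\|_H^2=p^\top Hp$. For a symmetric matrix $X$, we write $X_{ii}$ for its $i$-th diagonal block, $X_+$ for its positive part and $X^\dagger$ for its pseudoinverse. Logarithms are natural.

A \emph{reconfigurable terminal cost} is a function
\begin{equation}\label{eq:V}
V(x)=\inf_{\theta\in\Theta_1\times\dots\times\Theta_M}\Big\{V_0(\theta)+\sum_{i=1}^MV_i(x_i,\theta_i)\Big\},
\end{equation}
where $V_0,\dots,V_M$ take values in $[0,\infty]$. The configuration $\theta_i$ is the only link between subsystem $i$ and the rest of the terminal problem. Infinite values of $V_i$ describe the local terminal set. Infinite values of $V_0$ describe coupling conditions, which may involve the whole network and further auxiliary variables. The terminal and offset costs of \cite{aboudonia}, together with the terminal constraints, have this form with $\theta_i$ consisting of a center and a size.

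Given $\kappa\ge1$ and $\lambda\in(0,1)$, we call $V$ \emph{$(\kappa,\lambda)$-admissible} if $V(x)\ge\|x\|^2$ for all $x$ and, for every $x$ in some neighborhood of the origin,
\begin{equation}\label{eq:adm}
V(x)\le\kappa\|x\|^2,\qquad V(Ax+Bu)\le\lambda^2V(x)\ \text{ for some }u .
\end{equation}
The input in \eqref{eq:adm} may depend on the entire state in any way.

Counting real parameters is meaningless without further assumptions, since a bijection between $\R$ and $\R^{n_i}$ lets one parameter carry the whole local state. We therefore distinguish three types of ingredients. For each, we define the \emph{complexity} $\beta_i$ of subsystem $i$ at an accuracy $\delta\in(0,1/2]$.
\begin{itemize}
\item[\textbf{(F)}] \emph{Finite libraries.} All $\Theta_i$ are finite, and $V_0,\dots,V_M$ are arbitrary. We set $\beta_i=\log|\Theta_i|$.
\item[\textbf{(C)}] \emph{Convex parametrizations.} We have $\Theta_i=\R^{d_i}$, the function $V_0$ is convex, and every $V_i$ is jointly convex. We set $\beta_i=(d_i+1)\log(2+4/\delta)$.
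\item[\textbf{(S)}] \emph{Families of sets.} Every $\Theta_i$ is a family of nonempty bounded subsets of $\R^{n_i}$, the cost $V_i(x_i,\theta_i)$ is zero for $x_i\in\theta_i$ and infinite otherwise, and $V_0$ is arbitrary. For every $R>0$, the members of $\Theta_i$ contained in $\{\|x_i\|\le R\}$ can be divided into at most $\Gamma_i(\delta)$ classes of Hausdorff diameter less than $\delta R$. We set $\beta_i=\log(4\Gamma_i(\delta))$.
\end{itemize}

\begin{remark}\label{rem:scope}
Type (C) includes every convex formulation with nonnegative local costs in which subsystem $i$ shares $d_i$ scalars. The private variables are minimized out, and $V_0$ enforces consensus. A subsystem may also be a cluster of agents, in which case only the variables crossing its boundary are counted.

Type (S) includes terminal sets given without a cost. Let $\Omega$ be a union of products whose $i$-th factors come from a list of $N_i$ shapes. Suppose that $\Omega$ lies between the centered balls of radii $\kappa^{-1/2}$ and $1$, and that it can be steered into $\lambda'\Omega$ in one step, with $\lambda'<\lambda$. Then $V(x)=\inf\{s^2:s>0,\ x\in s\Omega\}$ is $(\kappa,\lambda)$-admissible and of type (S), with $\Gamma_i(\delta)\le N_i(1+1/\delta)$.
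\end{remark}

\section{DISTRIBUTED MPC SCHEME}

Let $L_i\subseteq\R^{n_i}$ be subspaces of dimensions $r_i$, and let $L=L_1\times\dots\times L_M$. Take $D=\diag(D_1,\dots,D_M)\succ0$ and $G\succeq0$ with $\range G\subseteq L$, and put $H=D+G$ and $P_i=D_i^{-1}$. The formula for the infimal convolution of quadratic forms gives
\begin{equation}\label{eq:center}
\hat V(x):=x^\top H^{-1}x=\min_{c\in\range G,\ \alpha}\Big\{c^\top G^\dagger c+\sum_{i=1}^M\alpha_i\ :\ \|x_i-c_i\|^2_{P_i}\le\alpha_i\ \ \forall i\Big\}.
\end{equation}
We refer to \eqref{eq:center} as \emph{moving-center ingredients}. Subsystem $i$ has an ellipsoid of fixed shape, with a size $\alpha_i$ and a center $c_i\in L_i$. In contrast to \cite{aboudonia}, the centers need not form an equilibrium. We first express the decrease condition as an inequality that is linear in $H$.

\begin{prop}\label{prop:dual}
Let $\mu>0$. The bound $\min_u\hat V(Ax+Bu)\le\mu^2\hat V(x)$ holds for all $x$ if and only if
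\begin{equation}\label{eq:rate}
p^\top(\mu^2H-AHA^\top)p\ge0\qquad\forall p\in\ker B^\top .
\end{equation}
The minimum is attained by
\begin{equation}\label{eq:ctrl}
u_i=-(B_i^\top P_iB_i)^\dagger B_i^\top P_i\Big(\sum_{j\in\mathcal N_i}A_{ij}x_j-c_i^+\Big),
\end{equation}
where the next center $c^+$ is a linear function of $x$.
\end{prop}
\begin{proof}
By duality for the distance to a subspace,
\[
\min_u\|Ax+Bu\|_{H^{-1}}=\max\{p^\top Ax:\ B^\top p=0,\ \|p\|_H\le1\}.
\]
Maximizing over $\|x\|_{H^{-1}}\le1$ proves the equivalence. Next, minimize $\|Ax+Bu-c^+\|^2_{D^{-1}}+\|c^+\|^2_{G^\dagger}$ over $u$ and $c^+\in\range G$. For fixed $c^+$, the problem decouples and is solved by \eqref{eq:ctrl}. What remains is a quadratic form in $(x,c^+)$ that is strictly convex in $c^+$.
\end{proof}

The terminal controller \eqref{eq:ctrl} thus consists of a fixed gain on the neighboring states and a feedforward term determined by the next center. To find the subspaces $L_i$, we fix $\mu>0$, $\gamma\ge1$ and budgets $\tau_i\ge0$. We then seek $G$ and block-diagonal matrices $D$ and $W=\diag(W_1,\dots,W_M)$ such that
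\begin{subequations}\label{eq:sdp}
\begin{gather}
I\preceq D\preceq(1+\gamma)I,\qquad 0\preceq G\preceq\gamma I,\qquad G\preceq W,\qquad \tr W_i\le\tau_i\ \ \forall i,\label{eq:sdpA}\\
H=D+G\ \text{ satisfies \eqref{eq:rate}}.\label{eq:sdpB}
\end{gather}
\end{subequations}
This is an SDP. Traces stand in for ranks, as in minimum-trace factor analysis \cite{saunderson}. They are imposed on the block-diagonal majorant $W$, and not on $G$, so that truncation errors do not accumulate over the subsystems.

\begin{prop}\label{prop:round}
Let \eqref{eq:sdp} be feasible with $\mu\le1$, and let $\varepsilon\in(0,1]$. Then there are moving-center ingredients with $r_i\le25\tau_i/\varepsilon^2$ whose matrix $H'=D+G'$ satisfies $I\preceq D\preceq H'\preceq(1+2\gamma)I$ and \eqref{eq:rate} with rate $\mu+\varepsilon/2$.
\end{prop}
\begin{proof}
Let $L_i$ be spanned by the eigenvectors of $W_i\succeq0$ with eigenvalues above $(\varepsilon/5)^2$, so that $r_i\le25\tau_i/\varepsilon^2$. Let $\Pi$ be the orthogonal projection onto $L$, and put $G'=\Pi G\Pi$. From $G\preceq W$ we get $\|G^{1/2}(I-\Pi)p\|\le(\varepsilon/5)\|p\|$. Hence $\|p\|_H$ and $\|p\|_{H'}$ differ by at most $(\varepsilon/5)\|p\|$. Both are at least $\|p\|$, so each is at most $1+\varepsilon/5$ times the other. The rate of $H'$ is therefore at most $(1+\varepsilon/5)^2\mu\le\mu+\varepsilon/2$.
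\end{proof}

The cost $c^\top G^\dagger c$ may couple all centers. On networks of moderate growth, it can be split into local terms by a quadratic partition of unity, as in the IMS localization formula \cite{cycon}.

\begin{prop}\label{prop:local}
Let $H=D+G$ as in \eqref{eq:center} satisfy \eqref{eq:rate}, $D\succeq I$ and $H\preceq\bar\gamma I$. Suppose that $\|A_{ij}\|\le a$ and $|\mathcal N_i|\le g$. Let $\rho\in\mathbb N$ and $\zeta\in(0,1]$ be such that every ball of radius $\rho$ in the interconnection graph contains at most $e^{\zeta\rho}/2$ subsystems. Then there are $G^1,\dots,G^M\succeq0$ with ranges in $L$, with $G^l$ supported on the ball of radius $\rho$ around $l$, such that $\tilde H=D+\sum_lG^l\preceq\bar\gamma I$ satisfies \eqref{eq:rate} with rate $\mu+ag\sqrt{8\zeta\bar\gamma}$.
\end{prop}
\begin{proof}
Put $w_{il}=\max\{e^{-\zeta\operatorname{dist}(i,l)}-e^{-\zeta\rho},0\}$ and $z_i=\sum_lw_{il}\ge1/2$. Let $j\in\mathcal N_i$. Both $w_{il}$ and $w_{jl}$ vanish when $\operatorname{dist}(i,l)>\rho$, and otherwise $|w_{il}-w_{jl}|\le2\zeta(w_{il}+e^{-\zeta\rho})$. Thus $\sum_l|w_{il}-w_{jl}|\le4\zeta z_i$. The numbers $\psi_{il}=(w_{il}/z_i)^{1/2}$ therefore satisfy $\sum_l\psi_{il}^2=1$ and
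\[
\sum_l(\psi_{il}-\psi_{jl})^2\le\sum_l|\psi_{il}^2-\psi_{jl}^2|\le8\zeta .
\]
Let $\Psi_l=\diag(\psi_{1l}I,\dots,\psi_{Ml}I)$ and $G^l=\Psi_lG\Psi_l$, so that $\tilde H=\sum_l\Psi_lH\Psi_l\preceq\bar\gamma I$. The Cauchy--Schwarz inequality gives $\sum_l\|(\Psi_lA^\top-A^\top\Psi_l)p\|^2\le8\zeta a^2g^2\|p\|^2$. Since $B$ is block-diagonal, $\Psi_l$ preserves $\ker B^\top$. For $p$ in this kernel,
\[
\|A^\top p\|_{\tilde H}\le\Big(\sum_l\|A^\top\Psi_lp\|_H^2\Big)^{1/2}+ag\sqrt{8\zeta\bar\gamma}\,\|p\|\le\big(\mu+ag\sqrt{8\zeta\bar\gamma}\big)\|p\|_{\tilde H}.\qedhere
\]
\end{proof}

With $\tilde H$, the center in \eqref{eq:center} becomes $c=\sum_lc^l$, where $c^l\in\range G^l$ has cost $\|c^l\|^2_{(G^l)^\dagger}$. Subsystem $i$ shares at most $r_i$ center coordinates with each term within distance $\rho$. If $a$ and $g$ are fixed and the sizes of balls obey a common subexponential bound, any prescribed loss in rate is met by a radius $\rho$ independent of $M$.

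Finally, we insert these ingredients into a tracking scheme. Let $\mathcal X$ and $\mathcal U$ be the polytopic state and input constraint sets. Let $\mathcal E$ be a compact convex set of equilibria in the interior of $\mathcal X\times\mathcal U$, and let the target be any $(x_r,u_r)\in\mathcal E$. For $T\ge1$ and $Q,R\succ0$, consider
\begin{equation}\label{eq:mpc}
\begin{aligned}
J(x)=\min\ &\sum_{t=0}^{T-1}\big(\|x(t)-x_e\|_Q^2+\|u(t)-u_e\|_R^2\big)+\eta\hat V(x(T)-x_e)+\|x_e-x_r\|^2\\
\text{s.t. }\ &\eqref{eq:dyn},\quad x(0)=x,\quad (x(t),u(t))\in\mathcal X\times\mathcal U\ \ \forall t<T,\\
&(x_e,u_e)\in\mathcal E,\quad \hat V(x(T)-x_e)\le\bar\alpha .
\end{aligned}
\end{equation}
By \eqref{eq:center}, the terminal constraint consists of local ellipsoids and one network-wide scalar budget.

\begin{prop}\label{prop:mpc}
Let \eqref{eq:rate} hold with $\mu<1$. For sufficiently large $\eta$ and sufficiently small $\bar\alpha>0$, the scheme \eqref{eq:mpc} is recursively feasible under arbitrary changes of the target in $\mathcal E$. Every constant target state is stable and attracts all feasible states.
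\end{prop}
\begin{proof}
We follow \cite{limon}. Write \eqref{eq:ctrl} as $u=Kx$. Choose $\eta$ such that $\eta(1-\mu^2)\hat V(z)\ge\|z\|_Q^2+\|Kz\|_R^2$ for all $z$. Choose $\bar\alpha$ such that $\mathcal E+(z,Kz)\subseteq\mathcal X\times\mathcal U$ whenever $\hat V(z)\le\bar\alpha$. The shifted solution is then feasible for any target. For a constant target, it gives $J(x^+)\le J(x)-\|x-x_e\|_Q^2$, where $x_e$ is optimal, so $x-x_e\to0$.

Using the terminal controller over the whole horizon shows that $J(x)\le\eta\hat V(x-x_e')+\|x_e'-x_r\|^2$ whenever $(x_e',u_e')\in\mathcal E$ and $\hat V(x-x_e')\le\bar\alpha$. The choice $x_e'=x_r$ and the bound $J(x)\ge\|x-x_e\|_Q^2+\|x_e-x_r\|^2$ prove stability. For a small fixed $s>0$, the choice $x_e'=x_e+s(x_r-x_e)$ is eventually allowed. It shows that $\ell=\limsup\|x_e-x_r\|^2$ satisfies $\ell\le(\eta\|H^{-1}\|s^2+(1-s)^2)\ell$. The factor is below one for small $s$, so $\ell=0$.
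\end{proof}

\section{CONVERSE THEOREMS}

In this section, we show that ingredients of any of the three types force \eqref{eq:sdp} to be feasible. Throughout, $V$ is $(\kappa,\lambda)$-admissible. We state four lemmas and then the theorems. The lemmas are proved in the Appendix.

A random variable is \emph{simple} if it takes finitely many values. We evaluate $V$ only at simple random vectors, so no measurability assumption is needed. Mutual information is denoted by $\MI(\cdot\,;\cdot)$, and probability spaces are enlarged whenever new variables are sampled. For $\Sigma\succeq0$ and $\varrho>0$, let $\Phi_\varrho(\Sigma)$ be the smallest nonnegative number such that
\[
\E\,p^\top x\le\Phi_\varrho(\Sigma)\sqrt{\E V(x)}
\]
for all jointly distributed $p\sim N(0,\Sigma)$ and simple $x$ with $\E V(x)\le\varrho$. This number is monotone in $\varrho$, and we set $\Phi(\Sigma)=\lim_{\varrho\downarrow0}\Phi_\varrho(\Sigma)$. Clearly $\Phi(\mu^2\Sigma)=\mu\Phi(\Sigma)$ for $\mu>0$.

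\begin{lemma}\label{lem:phi}
For all $\Sigma,\Xi,\Lambda\succeq0$,
\begin{itemize}
\item[(i)] $\sqrt{\tr\Sigma/\kappa}\le\Phi(\Sigma)\le\sqrt{\tr\Sigma}$,
\item[(ii)] $\Phi(\Sigma+\Xi)\le\Phi(\Sigma)+\sqrt{\tr\Xi}$,
\item[(iii)] $\Phi(A^\top\Lambda A)\le\lambda\Phi(\Lambda)$ if $B^\top\Lambda=0$.
\end{itemize}
\end{lemma}

The next lemma is the only place where the three types are treated separately. It attaches to each subsystem a label carrying little information. Local states with equal labels can be exchanged at a small expected cost, simultaneously in all subsystems.

\begin{lemma}\label{lem:exchange}
Let $V$ be of type (F), (C) or (S), with complexities $\beta_i$ at accuracy $\delta$. Let $(x,\theta)$ be simple, with $\bar v=\E[V_0(\theta)+\sum_iV_i(x_i,\theta_i)]<\infty$, and write $\omega_i=(x_i,\theta_i)$. There are simple labels $k_i$, each a function of $\omega_i$ and of fresh independent randomness, with $\MI(\omega_i;k_i)\le\beta_i$ and the following property. If $\omega_i'=(x_i',\theta_i')$ are random variables with $\law(\omega_i',k_i)=\law(\omega_i,k_i)$ for every $i$, then there is a simple $x''$ such that
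\[
\E V(x'')\le(1+3\delta)\bar v,\qquad \E\|x''-x'\|^2\le9\delta^2\bar v .
\]
\end{lemma}

Let $\mathcal W$ denote the quadratic Wasserstein distance. For random vectors $a,b$ and a simple label $k$, define
\[
\mathcal W_k(a,b)^2=\sum_l\mathbb P(k=l)\,\mathcal W\big(\law(a\mid k=l),\law(b\mid k=l)\big)^2 .
\]
This quantity inherits the triangle inequality from $\mathcal W$. Two vectors that are close in every single direction can be far apart in norm when the dimension is large. The following lemma shows that, for Gaussian vectors, a label of low information cannot exploit this.

\begin{lemma}\label{lem:transport}
Let $a$ and $b$ both have law $N(0,\Sigma)$, and suppose that $\E(e^\top(a-b))^2\le4\nu$ for all unit vectors $e$. If $k$ is simple, $\MI(a;k)\le\beta$ and $\MI(b;k)\le\beta$, then $\mathcal W_k(a,b)\le4(2\nu\beta\tr\Sigma)^{1/4}$.
\end{lemma}

Together, the last two lemmas compare the values of $\Phi$ at different covariances.

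\begin{lemma}\label{lem:compare}
Let $V$ be as in Lemma \ref{lem:exchange}, and let $\Sigma,\Sigma',Z\succeq0$ satisfy
\[
\Sigma\preceq\Sigma'+Z,\qquad \Sigma_{ii}\preceq\Sigma'_{ii},\qquad Z_{ii}\preceq\nu_iI\quad\forall i .
\]
Then
\[
\Phi(\Sigma)\le\Phi(\Sigma')+6\delta\sqrt{\tr\Sigma'}+4\Big(2\tr(\Sigma')\sum_i\nu_i\beta_i\Big)^{1/4}.
\]
\end{lemma}

\begin{theorem}\label{th:main}
Suppose that the network \eqref{eq:dyn} has a $(\kappa,\lambda)$-admissible terminal cost of type (F), (C) or (S). Let $0<\varepsilon<1-\lambda$ and $\gamma=36\kappa/\varepsilon^2$, and let $\beta_i$ be the complexities at accuracy $\delta=1/(9\sqrt\gamma)$. Then \eqref{eq:sdp} is feasible with $\mu=\lambda+\varepsilon/2$ and $\tau_i=2^{10}\gamma^2\beta_i$. Consequently, there are moving-center ingredients with
\begin{equation}\label{eq:bound}
r_i\le2^{25}\,\kappa^2\varepsilon^{-6}\beta_i\qquad\forall i\in\{1,\dots,M\}
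\end{equation}
for which $(1+2\gamma)\hat V$ is $(1+2\gamma,\lambda+\varepsilon)$-admissible.
\end{theorem}
\begin{proof}
By compactness, it suffices to prove feasibility for all budgets $\tau_i>2^{10}\gamma^2\beta_i$. Fix such budgets, and suppose that \eqref{eq:sdp} is infeasible. The matrices $H=D+G$ allowed by \eqref{eq:sdpA} form a nonempty compact convex set. The minimax theorem gives $\Lambda\succeq0$ with $\tr\Lambda=1$ and $B^\top\Lambda=0$ such that, for all these $H$,
\[
\tr(H\Delta)\le0,\qquad\text{where }\ \Delta=\mu^2\Lambda-A^\top\Lambda A .
\]
Put $s=\tr(A^\top\Lambda A)$. Maximizing over $D$ yields
\begin{equation}\label{eq:sep}
\gamma\sum_i\tr(\Delta_{ii})_++\max_G\tr(G\Delta)\le-\tr\Delta\le s .
\end{equation}
The remaining maximization, over $(G,W)$ subject to \eqref{eq:sdpA}, is strictly feasible because all $\tau_i$ are positive. By strong duality, there are multipliers $Z\succeq0$ for $G\preceq W$, $Y\succeq0$ for $G\preceq\gamma I$, and $\nu_i\ge0$ for the traces, such that
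\[
\Delta\preceq Z+Y,\qquad Z_{ii}=\nu_iI,\qquad \max_G\tr(G\Delta)=\gamma\tr Y+\sum_i\nu_i\tau_i .
\]
Define $\Xi=Y+\diag((\Delta_{11})_+,\dots,(\Delta_{MM})_+)$, $\Sigma=\mu^2\Lambda$ and $\Sigma'=A^\top\Lambda A+\Xi$. Then $\Sigma\preceq\Sigma'+Z$ and $\Sigma_{ii}\preceq\Sigma'_{ii}$. Moreover, \eqref{eq:sep} implies
\[
\tr\Xi\le\frac s\gamma,\qquad \tr\Sigma'\le2s,\qquad \sum_i\nu_i\beta_i\le\frac{s}{2^{10}\gamma^2}.
\]
Each of the two error terms in Lemma \ref{lem:compare} is therefore at most $\sqrt{s/\gamma}$. With Lemma \ref{lem:phi}(ii) and (iii), we obtain
\begin{equation}\label{eq:chain}
\mu\Phi(\Lambda)=\Phi(\Sigma)\le\Phi(\Sigma')+2\sqrt{s/\gamma}\le\lambda\Phi(\Lambda)+3\sqrt{s/\gamma}.
\end{equation}
Parts (i) and (iii) of that lemma give $\sqrt s\le\sqrt\kappa\,\Phi(A^\top\Lambda A)\le\sqrt\kappa\,\lambda\Phi(\Lambda)$ and $\Phi(\Lambda)>0$. Since $3\sqrt{\kappa/\gamma}=\varepsilon/2$, inequality \eqref{eq:chain} forces $\mu\le\lambda+\lambda\varepsilon/2<\mu$, a contradiction.

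The last assertion follows from Propositions \ref{prop:round} and \ref{prop:dual}, because $25\cdot2^{10}\cdot36^2<2^{25}$.
\end{proof}

\begin{remark}
The ingredients \eqref{eq:center} are themselves of type (C), with $d_i=r_i$. They are also of type (S), with $\Gamma_i(\delta)\le(1+12/\delta)^{r_i+1}$. To see this, describe an ellipsoid by its center $c$ and its longest semi-axis $\sigma$. The norm $\|c\|+|\sigma|$ bounds Hausdorff distances, and it is at most $2R$ for ellipsoids inside $\{\|x_i\|\le R\}$. A volumetric covering by balls of radius $\delta R/3$ gives the bound.

Proposition \ref{prop:round} and Theorem \ref{th:main} thus work in opposite directions. The feasible budgets of \eqref{eq:sdp} determine the achievable complexities of types (C) and (S), subsystem by subsystem. This holds up to multiplicative and additive constants depending on $\kappa$ and $\varepsilon$, and up to the passage from $(\kappa,\lambda)$ to $(1+2\gamma,\lambda+\varepsilon)$.
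\end{remark}

The constant in \eqref{eq:bound} has not been optimized. The bound is informative only when it is below $n_i$, that is, for large subsystems or clusters. When the original ingredients are reconfigured by translations alone, the same method gives a statement with no loss in dimension.

\begin{theorem}\label{th:exact}
Let $L\subseteq\R^n$ be any subspace, for instance a product of local subspaces or the subspace of equilibrium states. Suppose that
\[
V(x)=\inf_{c\in L}\Big\{V_0(c)+\sum_iv_i(x_i-c_i)\Big\}
\]
is $(\kappa,\lambda)$-admissible, where $V_0$ and $v_i$ are arbitrary functions with values in $[0,\infty]$. Let $\varepsilon$, $\gamma$ and $\mu$ be as in Theorem \ref{th:main}. Then \eqref{eq:rate} holds for some $H=D+G\preceq(1+2\gamma)I$, where $D\succeq I$ is block-diagonal, $G\succeq0$ and $\range G\subseteq L$.
\end{theorem}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $L$. Replace the conditions on $(G,W)$ in \eqref{eq:sdpA} by $0\preceq G\preceq\gamma\Pi$, and suppose that the resulting problem is infeasible. As before we obtain $\Lambda$ and \eqref{eq:sep}, now with $\max_G\tr(G\Delta)=\gamma\tr Y$ for $Y=(\Pi\Delta\Pi)_+$. Define $\Xi$, $\Sigma$ and $\Sigma'$ by the same formulas. Then $\tr\Xi\le s/\gamma$, $\Sigma_{ii}\preceq\Sigma'_{ii}$ and $\Pi\Sigma\Pi\preceq\Pi\Sigma'\Pi$. It suffices to prove $\Phi(\Sigma)\le\Phi(\Sigma')$, since this gives \eqref{eq:chain} and the same contradiction.

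Let $p\sim N(0,\Sigma)$ and let $x$ be simple, with $\E V(x)<\infty$. Choose a nearly optimal $c=c(x)$, put $y=x-c$, and take $q\sim N(0,\Sigma')$. Adding independent centered Gaussian noise to $p_i$ produces a vector with the law of $q_i$, and does not change the expected inner product with $y_i$. Sampling from the resulting conditional law, we obtain $y_i'$ with the law of $y_i$ and with $\E\,q_i^\top y_i'=\E\,p_i^\top y_i$. The same construction for $\Pi p$ and $\Pi q$ gives $c'$ with the law of $c$ and with $\E\,q^\top c'=\E\,p^\top c$. The simple vector $x'=y'+c'$ satisfies
\[
\E\,q^\top x'=\E\,p^\top x,\qquad \E V(x')\le\E\Big[V_0(c)+\sum_iv_i(y_i)\Big].
\]
The last expression is arbitrarily close to $\E V(x)$, so $\Phi(\Sigma)\le\Phi(\Sigma')$.
\end{proof}

\section{EXAMPLE}

We consider two subsystems without inputs, with $x_1,x_2\in\R^m$ and
\[
x_1^+=x_2^+=F(x_1-x_2),\qquad F=\diag\big(I_r,\tfrac14I_{m-r}\big),\qquad 1\le r\le m .
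\]
The interconnection has full rank for every $r$, and all trajectories reach the origin in two steps. Let $y_i$ consist of the first $r$ entries of $x_i$, and put
\[
V(x)=\|x_1\|^2+\|x_2\|^2+8\|y_1-y_2\|^2 .
\]
Then $V(x^+)=2\|F(x_1-x_2)\|^2\le V(x)/4$, so $V$ is $(17,1/2)$-admissible. It is of type (C) with $\theta_i=y_i$ and $d_i=r$.

Now take any moving-center ingredients with $r_1<r$. There is a vector $e\ne0$, supported on the first $r$ entries, that is orthogonal to $L_1$. For $p=(e,0)$ we have $A^\top p=(e,-e)$, and hence
\[
\|A^\top p\|_H^2\ge e^\top D_1e+e^\top D_2e>e^\top D_1e=\|p\|_H^2 .
\]
By Proposition \ref{prop:dual} and symmetry, a rate below one requires $r_1,r_2\ge r$. The linear dependence on $\beta_i$ in \eqref{eq:bound} therefore cannot be improved.

Theorem \ref{th:main} extends this elementary bound for ellipsoids to all three types. With $\varepsilon=(1-\lambda)/2$ and the corresponding accuracy $\delta$, every $(\kappa,\lambda)$-admissible cost of type (F), (C) or (S) must satisfy
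\[
\beta_i\ge2^{-25}\kappa^{-2}\varepsilon^6\,r,\qquad i\in\{1,2\}.
\]
For fixed $\kappa\ge17$ and $\lambda\in[1/2,1)$, the smallest number of convex parameters per subsystem thus grows proportionally to $r$, independently of $m$. A library must have exponentially many members in $r$, even if it consists of nonconvex sets that can be rescaled online. In particular, reconfiguring sizes alone fails for large $r$, whatever shapes are used.

\section{CONCLUSION}

For linear networks and terminal costs with quadratic bounds and local exponential decay, moving the centers of fixed ellipsoids is as economical as any reconfiguration of the three types considered. This holds up to a dimension-free factor, a small loss in rate and a bounded loss in conditioning. One SDP provides both the design and the lower bounds. We do not know the optimal dependence of the factor on $\kappa$ and $\varepsilon$, or whether either dependence can be removed. It is also open whether a sparse coupling of the original parameters can be preserved on graphs of exponential growth.

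\section*{APPENDIX}

We repeatedly \emph{split} a vector with law $N(0,\Sigma_1+\Sigma_2)$ into two independent summands with laws $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$. This is done by sampling the summands from their conditional law given the sum, using fresh randomness.

\begin{proof}[Proof of Lemma \ref{lem:phi}]
The upper bound in (i) follows from the Cauchy--Schwarz inequality and $V(x)\ge\|x\|^2$. For the lower bound, let $\hat p$ be the conditional expectation of $p$ on a finite partition, and take $x=s\hat p$ with $s>0$ small. Then $\E\,p^\top x=s\E\|\hat p\|^2$ and $\E V(x)\le\kappa s^2\E\|\hat p\|^2$. Hence $\Phi(\Sigma)^2\ge\E\|\hat p\|^2/\kappa$, and refining the partition proves (i).

For (ii), split $p$. Apply the definition of $\Phi_\varrho$ to the first summand and the Cauchy--Schwarz inequality to the second.

For (iii), let $q\sim N(0,A^\top\Lambda A)$, and let $x$ be simple with $\E V(x)\le\varrho$. By conditional sampling, we may write $q=A^\top p$ with $p\sim N(0,\Lambda)$. Then $B^\top p=0$ almost surely. Let \eqref{eq:adm} hold for $\|x\|\le R_0$, and let $\mathcal F$ be the event $\|x\|>R_0$, so that $\mathbb P(\mathcal F)\le\varrho/R_0^2$. Put $x^+=0$ on $\mathcal F$. Elsewhere, put $x^+=Ax+Bu$ with $u=u(x)$ from \eqref{eq:adm}. Then $x^+$ is simple, $\E V(x^+)\le\lambda^2\E V(x)$, and
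\[
\E\,q^\top x=\E\,p^\top x^++\E\big[q^\top x\,\mathbf 1_{\mathcal F}\big]\le\Big(\lambda\Phi_\varrho(\Lambda)+\big(\varrho\,\E\|q\|^4/R_0^2\big)^{1/4}\Big)\sqrt{\E V(x)} .
\]
Letting $\varrho\downarrow0$ proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exchange}]
\emph{Type (F).} Take $k_i=\theta_i$ and $x''=x'$. Then $\theta_i'=\theta_i$ almost surely, so $\E V(x')\le\E V_0(\theta)+\sum_i\E V_i(x_i',\theta_i')=\bar v$.

\emph{Type (S).} Let $R_i=\sup_{y\in\theta_i}\|y\|$ and $\bar R_i=(\E R_i^2)^{1/2}$. Every $y\in\theta_1\times\dots\times\theta_M$ satisfies $\|y\|^2\le V(y)\le V_0(\theta)$. Hence $\sum_i\bar R_i^2\le\bar v$. If $\bar R_i=0$, take a constant label and $x_i''=0$. Otherwise, let $j_i$ be the least positive integer with $R_i\le j_i\bar R_i$. Let $k_i$ consist of $j_i$ and the class of $\theta_i$ at radius $j_i\bar R_i$.

Since $j_i\le1+R_i/\bar R_i$, we have $\E j_i^2\le4$ and $\E j_i\le2$. A positive integer variable with mean at most two has entropy at most $\log4$, by comparison with the geometric law. Thus $k_i$ has entropy at most $\beta_i$. The sets $\theta_i'$ and $\theta_i$ lie in the same class, so we can choose $x_i''\in\theta_i$, as a function of $(\omega_i,\omega_i')$, with $\|x_i''-x_i'\|\le\delta j_i\bar R_i$. This gives $V(x'')\le V_0(\theta)$ and $\E\|x''-x'\|^2\le4\delta^2\bar v$.

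\emph{Type (C).} We begin with a bound on the differential entropy $h$. Let $\mathcal K\subset\R^d$ be a convex body, let $\bar z$ be an interior point, and put $\mathcal C=(\mathcal K-\bar z)\cap(\bar z-\mathcal K)$. We claim that every $\mathcal K$-valued random vector $\xi$ with a density and with mean $\bar z$ satisfies
\begin{equation}\label{eq:entropy}
h(\xi)\le\log\vol\mathcal C+d\log2 .
\end{equation}
The function $e\mapsto\int_{\mathcal K}\exp(e^\top(z-\bar z))\,dz$ is coercive. Its minimizer yields a probability density $f$ on $\mathcal K$ with mean $\bar z$ and with $\log f$ affine. By Gibbs' inequality,
\[
h(\xi)\le-\E\log f(\xi)=-\log f(\bar z).
\]
This applies in particular to the midpoint $\xi_2$ of two independent samples from $f$. Its density $f_2$ is log-concave, because convolution preserves log-concavity \cite{prekopa}. Jensen's inequality now gives $\log f_2(\bar z)\ge-h(\xi_2)\ge\log f(\bar z)$. On the other hand,
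\[
f_2(\bar z)=2^d\int f(\bar z+y)f(\bar z-y)\,dy=2^df(\bar z)^2\vol\mathcal C .
\]
Hence $1/f(\bar z)\le2^d\vol\mathcal C$, which proves \eqref{eq:entropy}.

Next, we construct the labels. Put $w_i=V_i(x_i,\theta_i)+\|x_i\|^2\ge0$ and $z_i=(\theta_i,w_i)$. Let $\mathcal K_i$ be the convex hull of the atoms of $z_i$, regarded as a body in its affine hull, whose dimension is $d\le d_i+1$. The mean $\bar z_i=\E z_i$ lies in its relative interior. Define $\mathcal C_i$ as above, and let $U_i$ be independent and uniform on $\mathcal C_i$. Let $k_i$ be the set of atoms of $z_i$ that lie in $z_i+\frac\delta2U_i+\frac\delta2\mathcal C_i$. If $d=0$, this label is constant. Otherwise, it is a function of
\[
\xi=\frac{z_i+\frac\delta2(\bar z_i+U_i)}{1+\frac\delta2}\in\mathcal K_i ,
\]
which has mean $\bar z_i$. By data processing and \eqref{eq:entropy},
\[
\MI(\omega_i;k_i)\le h(\xi)-h(\xi\mid\omega_i)=h(\xi)-\log\vol\mathcal C_i+d\log(1+2/\delta)\le d\log(2+4/\delta)\le\beta_i .
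\]

Finally, we construct $x''$. Let $z_i'$ be formed from $\omega_i'$. Since $z_i\in k_i$ almost surely, the same is true of $z_i'$. Thus $z_i-z_i'\in\delta\mathcal C_i$, and both points $\bar z_i\pm(z_i-z_i')/\delta$ belong to $\mathcal K_i$. Their last coordinates are nonnegative, so each is at most $2\E w_i$. Write the point with the plus sign as a convex combination of atoms. Its parameter part is $\vartheta_i=\E\theta_i+(\theta_i-\theta_i')/\delta$. Let $y_i$ be the same combination of local states belonging to these atoms, chosen as a function of $(\omega_i,\omega_i')$. By convexity,
\[
V_i(y_i,\vartheta_i)+\|y_i\|^2\le2\E w_i .
\]
Define
\[
x''=\frac{x'+\delta y}{1+\delta},\qquad \theta''=\frac{\theta'+\delta\vartheta}{1+\delta}=\frac{\theta+\delta\,\E\theta}{1+\delta}.
\]
We evaluate \eqref{eq:V} at $\theta''$, using its first expression in each $V_i$ and its second in $V_0$. Convexity and $\E\|x\|^2\le\bar v$ give
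\[
(1+\delta)\E V(x'')\le\bar v+\delta\Big(\E V_0(\theta)+2\sum_i\E w_i\Big)\le(1+4\delta)\bar v .
\]
Hence $\E V(x'')\le(1+3\delta)\bar v$. Moreover, $\|y\|^2\le4\bar v$ and $\E\|x'\|^2=\E\|x\|^2\le\bar v$. Since $\|x''-x'\|\le\delta\|y-x'\|$, we get $\E\|x''-x'\|^2\le9\delta^2\bar v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transport}]
We use Talagrand's inequality \cite{talagrand} in the following form. If $\pi_0$ is a Gaussian law with covariance at most $\sigma I$, then every law $\pi$ satisfies $\mathcal W(\pi,\pi_0)^2\le2\sigma\,\mathrm{KL}(\pi\,\|\,\pi_0)$.

Fix $\sigma>0$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $\sigma$, and put $\Pi^\perp=I-\Pi$. The rank of $\Pi$ is at most $\tr\Sigma/\sigma$. Let $z$ be a copy of $\Pi^\perp a$ that is independent of $(a,b,k)$. For each value of $(\Pi a,k)$, couple the conditional law of $\Pi^\perp a$ optimally with the law of $z$. Such couplings can be chosen measurably \cite[Corollary 5.22]{villani}. Talagrand's inequality gives
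\[
\mathcal W_k(a,\Pi a+z)^2\le2\sigma\,\MI\big(\Pi^\perp a;(\Pi a,k)\big)=2\sigma\,\MI(\Pi^\perp a;k\mid\Pi a)\le2\sigma\beta ,
\]
where the equality uses the independence of $\Pi a$ and $\Pi^\perp a$. The same bound holds for $b$. In addition,
\[
\mathcal W_k(\Pi a+z,\Pi b+z)^2\le\E\|\Pi(a-b)\|^2\le4\nu\tr\Sigma/\sigma .
\]
The triangle inequality yields $\mathcal W_k(a,b)\le2\sqrt{2\sigma\beta}+2\sqrt{\nu\tr\Sigma/\sigma}$. The infimum over $\sigma>0$ is the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Let $p\sim N(0,\Sigma)$, and let $x$ be simple with $0<v:=\E V(x)\le\varrho$. (If $v=0$, then $x=0$.) Choose $\theta=\theta(x)$ such that the total cost $\bar v$ of Lemma \ref{lem:exchange} is at most $(1+\delta)v$.

We first couple $p$ with a vector of covariance $\Sigma'$. Take $\xi\sim N(0,\Sigma'+Z-\Sigma)$ independent of $(p,x)$, and split
\[
p+\xi=q+g,\qquad q\sim N(0,\Sigma'),\quad g\sim N(0,Z).
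\]
For each $i$, also split
\[
\xi_i=\xi_i'+g_i',\qquad \xi_i'\sim N(0,\Sigma'_{ii}-\Sigma_{ii}),\quad g_i'\sim N(0,Z_{ii}).
\]
The vector $\xi_i'$ is independent of $(p,x)$. Therefore $a_i=p_i+\xi_i'$ has the same law as $q_i$, and $\E\,a_i^\top x_i=\E\,p_i^\top x_i$. Since $a_i-q_i=g_i-g_i'$, we have $\E(e^\top(a_i-q_i))^2\le4\nu_i$ for all unit vectors $e$.

Now generate the labels of Lemma \ref{lem:exchange}. By data processing, $\MI(a_i;k_i)\le\beta_i$ and $\MI(q_i;k_i)\le\beta_i$. Lemma \ref{lem:transport} and the Cauchy--Schwarz inequality give
\[
\Big(\sum_i\mathcal W_{k_i}(a_i,q_i)^2\Big)^{1/2}\le\chi:=4\Big(2\tr(\Sigma')\sum_i\nu_i\beta_i\Big)^{1/4}.
\]
For each $i$, sample $a_i'$ given $(q_i,k_i)$ from the optimal couplings that define $\mathcal W_{k_i}(a_i,q_i)$. Then sample $\omega_i'$ given $(a_i',k_i)$ from the conditional law of $\omega_i$ given $(a_i,k_i)$. By construction,
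\[
\law(a_i',\omega_i',k_i)=\law(a_i,\omega_i,k_i),\qquad \sum_i\E\|a_i'-q_i\|^2\le\chi^2 .
\]
Together with $\E\|x'\|^2=\E\|x\|^2\le v$, this implies $\E\,q^\top x'\ge\E\,p^\top x-\chi\sqrt v$.

Let $x''$ be given by Lemma \ref{lem:exchange}. Since $\delta\le1/2$, it satisfies $\E V(x'')\le(1+2\delta)^2v\le4\varrho$ and $\E\|x''-x'\|^2\le16\delta^2v$. Hence
\[
\E\,p^\top x\le\E\,q^\top x''+\big(4\delta\sqrt{\tr\Sigma'}+\chi\big)\sqrt v\le\Big((1+2\delta)\Phi_{4\varrho}(\Sigma')+4\delta\sqrt{\tr\Sigma'}+\chi\Big)\sqrt v .
\]
Letting $\varrho\downarrow0$ and using $\Phi(\Sigma')\le\sqrt{\tr\Sigma'}$ completes the proof.
\end{proof}

\end{document}
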